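\documentclass{article}

\usepackage[letterpaper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Pro}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Ass}{Assumption}
\newtheorem{Eg}[Thm]{Example}
\newtheorem{Rem}[Thm]{Remark}
\newtheorem{Def}[Thm]{Definition}

\newcommand{\cl}{\mathcal}
\newcommand{\bb}{\mathbb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ep}{\epsilon}

\title{Equivalence and Singularity of Poisson Projections\\ and Extremal Conditional Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional independence under an exponent measure is known to be equivalent to classical conditional independence of the coordinate projections of a Poisson point process. We study what remains of this characterization when only one realization of the projections is available. For standardized homogeneous exponent measures on $(0,\infty)^d$, $d\ge3$, with positive densities whose lower-dimensional marginals satisfy an integrability condition, we prove a Kakutani-type dichotomy. The joint laws of the $d$ univariate projections are equivalent if the bivariate marginals agree and the angular densities are at finite distance in a weighted Hellinger metric, with exponent $d/(2d-2)$ in place of $1/2$. Otherwise they are singular. For $d=3$ and under the same assumptions, the projections are therefore conditionally independent under some equivalent law exactly when the Chapman--Kolmogorov equation holds and the angular density lies in a weighted $L^{3/2}$ space. We construct examples on both sides of this threshold. In any dimension, a continuous strictly positive exponent density with conditional independence between three blocks can be perturbed so that the relation fails while the law of the three block projections keeps its null sets.
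\end{abstract}

\section{Introduction and overview of results}\label{Sec:intro}

Graphical models for multivariate extremes rest on a notion of conditional independence under an infinite measure, introduced in \cite{EH} for measures with densities and in \cite{EIS} in general. Bai and Routh \cite{BR} recently characterized this notion through a Poisson point process. We begin by recalling their result in the setting used here.

Let $V=\{1,\ldots,d\}$. For nonempty $S\subset V$, write
\[
E_S=(0,\infty)^S,\qquad |y|=\sum_{v\in S}y_v,\qquad \bb S_S=\{w\in E_S:|w|=1\}.
\]
The measure $dw$ on $\bb S_S$ is normalized so that $dy=r^{|S|-1}dr\,dw$ for $y=rw$. For a function $\lambda$ on $E_V$, its \emph{marginal} $\lambda_S$ is obtained by integrating out $y_{V\setminus S}$.

\begin{Def}
An \emph{exponent density} is a Borel function $\lambda:E_V\to[0,\infty)$ such that
\begin{equation}\label{eq:hom}
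\lambda(ty)=t^{-d-1}\lambda(y),\qquad t>0,\ y\in E_V,
\end{equation}
and $\lambda_v(x)=x^{-2}$ for $v\in V$. Its restriction to $\bb S_V$ is the \emph{angular density}. We call $\lambda$ \emph{positive} if $\lambda>0$ a.e.
\end{Def}

Let $A,B,C$ be a partition of $V$ into nonempty sets. The relation $A\perp B\mid C$ requires classical conditional independence under every normalized restriction of $\lambda(y)dy$ to a product set bounded away from the origin. By \cite[Theorem 4.5]{BR}, it is equivalent to
\begin{equation}\label{eq:fact}
\lambda\,\lambda_C=\lambda_{A\cup C}\,\lambda_{B\cup C}\quad\text{a.e.}
\end{equation}
Let $\xi$ be a Poisson point process with mean measure $\lambda(y)dy$, and let $\xi_S=\xi(y_S\in\cdot)$ be its projection onto $E_S$. The characterization in \cite[Theorem 1.2]{BR} reads
\begin{equation}\label{eq:BR}
A\perp B\mid C\quad\Longleftrightarrow\quad \xi_A\perp\xi_B\mid\xi_C .
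\end{equation}

The triple $(\xi_A,\xi_B,\xi_C)$ does not record which of its points belong together. This separates \eqref{eq:BR} from the earlier characterization by L\'evy processes \cite[Theorem 4.3]{EIT}, where the jump times supply the matching. With the matching, one realization decides conditional independence without error, because $\xi(G/n)/n\to\int_G\lambda$ a.s.\ for each Borel set $G$ bounded away from the origin. The projections also contain infinitely many points, so one may ask whether \eqref{eq:BR} can be strengthened in the same way. We show that it cannot, and we identify what one realization does decide.

Write $\PP_\lambda$ for the joint law of $(\xi_v)_{v\in V}$. Two laws are \emph{equivalent} if they have the same null sets. We first state our results for $d=3$, under the following condition on the bivariate marginals, which the H\"usler--Reiss and logistic models satisfy:
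\begin{equation}\label{eq:pairtame}
\int_0^1\lambda_{uv}(t,1-t)^2\,t^2(1-t)^2\,dt<\infty,\qquad u\ne v.
\end{equation}

\begin{Thm}\label{Thm:intro}
Let $d=3$, and let $\lambda,\lambda'$ be positive exponent densities, both satisfying \eqref{eq:pairtame}. If they have the same bivariate marginals and
\begin{equation}\label{eq:34}
\int_{\bb S_V}\bigl(\lambda(w)^{3/4}-\lambda'(w)^{3/4}\bigr)^2\,w_1w_2w_3\,dw<\infty,
\end{equation}
then $\PP_\lambda$ and $\PP_{\lambda'}$ are equivalent. Otherwise they are mutually singular.
\end{Thm}

No smoothness or boundedness is assumed. Theorem \ref{Thm:dich} below covers every $d\ge3$, with $d/(2d-2)$ in place of $3/4$. From it we obtain the counterpart of \eqref{eq:BR} at the level of null sets.

\begin{Thm}\label{Thm:introCI}
Let $d=3$, and let $\lambda$ be a positive exponent density satisfying \eqref{eq:pairtame}. Let $\cl Q$ be the class of all laws of triples of point processes, Poisson or not, under which $\xi_1\perp\xi_2\mid\xi_3$. Then the three conditions below are equivalent.
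\begin{enumerate}[label=(\alph*)]
\item $\PP_\lambda$ is equivalent to a member of $\cl Q$.
\item Some member of $\cl Q$ is not singular to $\PP_\lambda$.
\item We have $\int_{\bb S_V}\lambda(w)^{3/2}w_1w_2w_3\,dw<\infty$, and the Chapman--Kolmogorov equation holds:
\[
\lambda_{12}(y_1,y_2)=\int_0^\infty\frac{\lambda_{13}(y_1,y_3)\,\lambda_{23}(y_2,y_3)}{\lambda_3(y_3)}\,dy_3\quad\text{a.e.}
\]
\end{enumerate}
\end{Thm}

Theorem \ref{Thm:tree} extends this to arbitrary trees. The Chapman--Kolmogorov equation is the integral of \eqref{eq:fact} over the conditioning variable, and it is classical that it does not imply the Markov property \cite{Feller}. Here the gap is as large as possible. In Proposition \ref{Pro:examples} we construct densities satisfying (a) whose restriction to $\{y_3>1\}$ is at total variation distance at least $1-\varepsilon$ from every conditionally independent law. We also show there that the integrability condition in (c) cannot be omitted. For blocks of arbitrary size we have the following obstruction.

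\begin{Pro}\label{Pro:blocks}
Let $A,B,C$ be a partition of $V$ into nonempty sets, and let $\lambda$ be a continuous, strictly positive exponent density with $A\perp B\mid C$. There is a continuous, strictly positive exponent density $\lambda'$ for which $A\perp B\mid C$ fails, such that the laws of $(\xi_A,\xi_B,\xi_C)$ under $\lambda$ and $\lambda'$ are equivalent.
\end{Pro}

Thus, if a sequence of tests based on these three projections has level tending to zero at $\lambda$, then its power at $\lambda'$ also tends to zero.

For Poisson processes observed with their matching, equivalence is governed by the ordinary Hellinger distance of the mean measures \cite{Takahashi,Leskela}, and distinct exponent densities always give singular laws. Loss of the matching is the subject of the broken sample problem \cite{DFG}. For two lists of $n$ observations from a fixed law, dependence can be detected consistently if and only if the $\chi^2$-information is infinite or the maximal correlation equals one \cite{BH,JWX}.

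The closest work is that of Liu and Chen \cite{LC}, on causal discovery from marginal count tables. For a fixed finite alphabet with cell probabilities bounded below, they show that the univariate tables of a batch of size $n$ carry information of order $n^{2-k}$ about a $k$-variate marginal. If one regards the shell $|y|\approx2^{-j}$ as a batch of size $2^j$, this suggests the special role of bivariate marginals. It does not yield our results. The shells are not observed separately, since the coordinates of one point may lie at very different scales, and the threshold \eqref{eq:34} has no counterpart on a fixed finite alphabet. As in \cite{LC}, we use cumulant statistics in one direction and cancellation of low-order differences in the other. The main new tool is Lemma \ref{Lem:insert}, which bounds the effect of inserting unmatched coordinates.

Section \ref{Sec:prelim} collects notation and background. Section \ref{Sec:dich} proves the dichotomy, and Section \ref{Sec:CI} applies it to conditional independence.

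\section{Preliminaries}\label{Sec:prelim}

An \emph{intensity} is a Borel function $\lambda:E_V\to[0,\infty)$ that is integrable over $\{|y|>r\}$ for every $r>0$. It is \emph{homogeneous} if \eqref{eq:hom} holds. Let $\cl N$ be the Borel space of tuples $\omega=(\omega_v)_{v\in V}$ of point measures on $(0,\infty)$ that are finite on each $(r,\infty)$, $r>0$. For a Poisson point process $\xi$ with intensity $\lambda$, put $\bar\xi=(\xi_v)_{v\in V}\in\cl N$. We write $\PP_\lambda$ for its law and $\EE_\lambda$ for the corresponding expectation.

Let $\ep^v_x\in\cl N$ consist of a single point $x$ in component $v$, and let $\ep_y=\sum_v\ep^v_{y_v}$ for $y\in E_V$. For a function $F$ on $\cl N$, define
\[
D^v_xF(\omega)=F(\omega+\ep^v_x)-F(\omega),\qquad D_yF(\omega)=F(\omega+\ep_y)-F(\omega),\qquad D^S_{y_S}=\prod_{v\in S}D^v_{y_v}.
\]
Since $1+D_y=\prod_v(1+D^v_{y_v})$, we have
\begin{equation}\label{eq:expand}
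D_y=\sum_{\emptyset\ne S\subset V}D^S_{y_S}.
\end{equation}
A measurable $F$ is \emph{local} if, for some $r>0$, it depends only on the restrictions of the $\omega_v$ to $(r,\infty)$. Local events form an algebra that generates the $\sigma$-field of $\cl N$.

Besides the multivariate Mecke equation \cite[Theorem 4.4]{LP}, we use four standard facts.
\begin{enumerate}[label=(P\arabic*),leftmargin=*]
\item If $F$ is bounded and measurable with values in a separable Hilbert space, then
\[
\int\|\EE_\lambda D_yF\|^2\lambda(y)\,dy\le\|F\|_\infty^2 .
\]
This follows by applying the Fock space representation \cite[Theorem 18.6]{LP} to each coordinate of $F$ and keeping the first-order term.

\item If $\lambda$ and $\lambda+\gamma$ are intensities and $F$ is real, bounded and local, then
\[
\EE_{\lambda+\gamma}F-\EE_\lambda F=\int_0^1\!\!\int\EE_{\lambda+t\gamma}[D_yF]\,\gamma(y)\,dy\,dt .
\]
Only a finite Poisson process is involved, so this follows by differentiating the series for its expectation; see \cite[Chapter 19]{LP}.

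\item Let $\Lambda=\lambda(y)dy$, $n\ge1$ and $f\in L^1(\Lambda^n)\cap L^2(\Lambda^n)$. The Wiener--It\^o integral
\[
I_n(f)=\sum_{J\subset\{1,\ldots,n\}}(-1)^{n-|J|}\iint f\;\xi^{(|J|)}(dy^J)\,\Lambda^{n-|J|}(dy^{J^c})
\]
has second moment at most $n!\int f^2d\Lambda^n$ \cite[Chapter 12]{LP}. Here $\xi^{(k)}$ counts ordered $k$-tuples of distinct points.

\item If $\lambda'=0$ a.e.\ on $\{\lambda=0\}$ and $\int(\sqrt\lambda-\sqrt{\lambda'})^2<\infty$, then the Poisson law with intensity $\lambda'$ is absolutely continuous with respect to the one with intensity $\lambda$ \cite{Takahashi,Leskela}. In particular, $\PP_{\lambda'}\ll\PP_\lambda$.
\end{enumerate}

Put $m_S(y_S)=\prod_{v\in S}y_v^{-2}$, $m=m_V$, and $[w]=\prod_{v\in S}w_v$ for $w\in\bb S_S$.

\begin{Def}
Let $\lambda$ be an exponent density and $k=|S|\ge2$. We call $\lambda_S$ \emph{tame} if
\[
J(\lambda_S):=\int_{\bb S_S}\lambda_S(w)^{k/(k-1)}\,[w]^{2/(k-1)}\,dw<\infty .
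\]
\end{Def}

For $k=2$ this is condition \eqref{eq:pairtame}. Tameness is preserved by convex combinations. Given two exponent densities $\lambda,\lambda'$, we shall always write
\begin{equation}\label{eq:energy}
g=\lambda'-\lambda,\qquad \sigma=\frac{\lambda+\lambda'}2,\qquad \cl E_S=\int_{E_S}\frac{g_S^2}{\sigma_S\vee m_S}.
\end{equation}
Then $\sigma$ is an exponent density, $|g|\le2\sigma$, and $\cl E_S=0$ when $|S|=1$.

\begin{Lem}[Radial integrals]\label{Lem:radial}
Let $\lambda,\lambda'$ be exponent densities and $k=|S|\ge2$.
\begin{enumerate}[label=(\roman*)]
\item For $t>0$, we have $\int_{\{\lambda_S>t\,m_S\}}\lambda_S=t^{-1/(k-1)}J(\lambda_S)$.
\item If $k=2$, then $\cl E_S=\infty$ unless $\lambda_S=\lambda'_S$ a.e.
\item If $k\ge3$ and $p=k/(2k-2)$, then $\cl E_S<\infty$ if and only if
\[
\int_{\bb S_S}\bigl(\lambda_S(w)^p-\lambda'_S(w)^p\bigr)^2[w]^{2/(k-1)}dw<\infty .
\]
In particular, $\cl E_S<\infty$ if $\lambda_S$ and $\lambda'_S$ are tame.
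\end{enumerate}
\end{Lem}

\begin{proof}
We have $\lambda_S(rw)=r^{-k-1}\lambda_S(w)$ and $m_S(rw)=r^{-2k}[w]^{-2}$. The set in (i) is therefore $\{r^{k-1}\lambda_S(w)[w]^2>t\}$, and integrating $r^{-2}\lambda_S(w)\,dr\,dw$ over it gives (i).

For $w$ with $0<\sigma_S(w)<\infty$, put $r_*=(\sigma_S(w)[w]^2)^{-1/(k-1)}$. The radial integral in $\cl E_S$ equals
\[
\frac{g_S(w)^2}{\sigma_S(w)}\left(r_*^{1-k}\int_0^{r_*}r^{k-3}dr+\int_{r_*}^\infty r^{-2}dr\right).
\]
The bracket is infinite if $k=2$, which gives (ii). If $k\ge3$, it equals $\frac{k-1}{k-2}r_*^{-1}$, so that
\[
\cl E_S=\frac{k-1}{k-2}\int_{\bb S_S}g_S^2\,\sigma_S^{2p-2}\,[w]^{2/(k-1)}dw .
\]
Since $p(1-t)\le1-t^p\le1-t$ on $[0,1]$, the quantities $(a-b)^2(a+b)^{2p-2}$ and $(a^p-b^p)^2$ are comparable for $a,b\ge0$. This proves (iii).
\end{proof}

\section{Equivalence and singularity of projections of Poisson point processes}\label{Sec:dich}

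We treat singularity and absolute continuity separately and then combine them. The symbol $\lesssim$ denotes inequality up to a constant, whose dependence is specified in each proof.

\subsection{Singularity}

With the notation \eqref{eq:energy}, let
\begin{equation}\label{eq:O}
O=\{y\in E_V:\ \sigma_S(y_S)\le m_S(y_S)\text{ for all nonempty }S\subsetneq V\}.
\end{equation}

\begin{Pro}\label{Pro:sing}
Let $d\ge2$, and let $\lambda,\lambda'$ be exponent densities. If $\cl E_S<\infty$ for all nonempty $S\subsetneq V$ and $\int_Og^2/(\sigma\vee m)=\infty$, then $\PP_\lambda$ and $\PP_{\lambda'}$ are mutually singular.
\end{Pro}

\begin{proof}
Constants depend only on $d$ and the numbers $\cl E_S$, $S\subsetneq V$. Let $\Pi(S)$ be the set of partitions of $S$. If $a$ is a linear combination of $\lambda$ and $\lambda'$, put
\[
M_S[a](y_S)=\sum_{\pi\in\Pi(S)}\prod_{B\in\pi}a_B(y_B),\qquad M_\emptyset[a]=1.
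\]
We identify this locally integrable function with a signed measure on compact subsets of $E_S$. Define
\[
W^\lambda_S=\sum_{T\subset S}\Bigl(\bigotimes_{v\in T}\xi_v\Bigr)\otimes M_{S\setminus T}[-\lambda],
\]
which depends on $\xi$ only through $\bar\xi$. Expanding the products shows that $M_S[a+b]=\sum_{T\subset S}M_T[a]\otimes M_{S\setminus T}[b]$. Since $-\lambda=-\lambda'+g$, this gives
\begin{equation}\label{eq:rewick}
W^\lambda_V=\sum_{S\subset V}W^{\lambda'}_S\otimes M_{V\setminus S}[g].
\end{equation}

Let $S\ne\emptyset$, and let $\phi$ be bounded and Borel with compact support in $E_S$. For $\pi\in\Pi(S)$, define a function of $|\pi|$ points of $E_V$ by $\phi_\pi((y^B)_{B\in\pi})=\phi((y^B_B)_{B\in\pi})$. Classify each atom of $\bigotimes_{v\in T}\xi_v$ by the partition of $T$ that records which coordinates come from the same point of $\xi$. If $\xi$ has intensity $\lambda$, this yields $W^\lambda_S(\phi)=\sum_{\pi\in\Pi(S)}I_{|\pi|}(\phi_\pi)$. By (P3),
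\begin{equation}\label{eq:wickvar}
\EE_\lambda\,W^\lambda_S(\phi)^2\lesssim\int\phi^2M_S[\lambda],
\end{equation}
and likewise for $\lambda'$.

Now let $f$ be bounded and Borel, with compact support in $E_V$, and zero outside $O$. Put $\|f\|^2=\int f^2(\sigma\vee m)$ and $X=W_V^\lambda(f)$. On $O$, both $M_V[\lambda]$ and $M_V[\lambda']$ are $\lesssim\sigma\vee m$. Hence
\begin{equation}\label{eq:null}
\EE_\lambda X^2\lesssim\|f\|^2,\qquad \EE_{\lambda'}W_V^{\lambda'}(f)^2\lesssim\|f\|^2 .
\end{equation}
By \eqref{eq:rewick}, we have $X=\sum_SW^{\lambda'}_S(\phi^S)$ with $\phi^S=\int f\,M_{V\setminus S}[g]\,dy_{V\setminus S}$. As $f$ vanishes outside $O$, each factor $g_B$ with $B\ne V$ in these integrals may be replaced by $\tilde g_B=g_B\one\{\sigma_B\le m_B\}$, and $\int\tilde g_B^2/m_B\le\cl E_B$. The Cauchy--Schwarz inequality then gives
\[
\Bigl|\phi^\emptyset-\int fg\Bigr|\lesssim\|f\|,\qquad \int(\phi^S)^2m_S\lesssim\|f\|^2\quad(\emptyset\ne S\subsetneq V).
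\]
For such $S$, we also have $M_S[\lambda']\lesssim m_S$ wherever $\phi^S\ne0$. Combining these bounds with \eqref{eq:wickvar} and \eqref{eq:null}, we obtain
\begin{equation}\label{eq:alt}
\EE_{\lambda'}\Bigl(X-\int fg\Bigr)^2\lesssim\|f\|^2 .
\end{equation}

Take $f=\one_{O\cap[1/n,n]^d}\,g/(\sigma\vee m)$. Then $a_n:=\int fg=\|f\|^2\to\infty$. By \eqref{eq:null}, \eqref{eq:alt} and Chebyshev's inequality, the event $\{X>a_n/2\}$ has probability tending to $0$ under $\PP_\lambda$ and to $1$ under $\PP_{\lambda'}$.
\end{proof}

\begin{Rem}\label{Rem:recover}
One realization determines the bivariate marginals of any exponent density. Let $f$ be bounded and Borel with compact support in $(0,\infty)^2$, and set $f_n(y)=n^{-1}\sum_{j=1}^n2^{-j}f(2^jy)$. By homogeneity,
\[
X_n:=\iint f_n(x,z)\,\bigl(\xi_u(dx)-x^{-2}dx\bigr)\bigl(\xi_v(dz)-z^{-2}dz\bigr)=W^\lambda_{uv}(f_n)+\int f\lambda_{uv}.
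\]
The supports of the summands of $f_n$ have bounded overlap, so \eqref{eq:wickvar} gives $\EE_\lambda W^\lambda_{uv}(f_n)^2=O(1/n)$. Thus $X_{n^2}\to\int f\lambda_{uv}$ a.s.
\end{Rem}

\subsection{Absolute continuity}

Inequality (P1) controls the insertion of a whole point. We need the same control for separate coordinates, although the process has no points with missing coordinates. The idea is to exchange the inserted coordinate with a smaller coordinate of another point, which moves the discrepancy towards the origin. Shifting points along infinite paths is familiar from the study of insertion and deletion tolerance \cite{PS}. Here homogeneity turns a single exchange into a Hardy-type inequality.

\begin{Lem}[Insertion inequality]\label{Lem:insert}
Let $\nu$ be a homogeneous intensity that is not a.e.\ zero. There is $K_\nu<\infty$ such that
\[
\int_{E_S}\bigl\|\EE_\lambda D^S_{y_S}F\bigr\|^2\,m_S(y_S)\,dy_S\le K_\nu\|F\|_\infty^2
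\]
for every intensity $\lambda\ge\nu$, every nonempty $S\subset V$, every separable Hilbert space $H$, and every bounded local $F:\cl N\to H$.
\end{Lem}

\begin{proof}
Constants depend only on $\nu$. Replacing $F$ by $\omega\mapsto\EE_{\lambda-\nu}F(\omega+\cdot)$, we may assume that $\lambda=\nu$. We first treat a singleton, say $S=\{1\}$. Put
\[
a(x)=\EE_\nu D^1_xF,\qquad b(q)=\EE_\nu D_qF,\qquad h(x,q)=\EE_\nu D^1_xD_qF,\qquad x>0,\ q\in E_V .
\]
For $\beta\in\{0,1/2\}$, let $\|a\|_\beta^2=\int_0^\infty\|a(x)\|^2x^{\beta-2}dx$. This is finite, because $a$ is bounded and vanishes near zero. We must bound $\|a\|_0$.

\medskip\noindent$\bullet$ \emph{The exchange identity.}

Write points of $E_V$ as $(x,u)$ with $u\in E_{V\setminus\{1\}}$. By Fubini's theorem, the set of $(x,x',u)$ with $x'<x$ and $\nu(x,u)\nu(x',u)>0$ has positive Lebesgue measure. By homogeneity, there are then $\theta\in(0,1/2)$ and a bounded Borel set $G\subset[\theta,1-\theta]\times E_{V\setminus\{1\}}$ of positive measure such that
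\[
\nu(1,u)\ge\theta,\qquad\nu(s,u)\ge\theta,\qquad(s,u)\in G .
\]
For $(s,u)\in G$ and $x>0$, put $y=(x,xu)$ and $y'=(sx,xu)$. Then $\ep^1_x+\ep_{y'}=\ep^1_{sx}+\ep_y$. Add this configuration to the argument of $F$, expand both ways, and take expectations. The result is
\begin{equation}\label{eq:exchange}
a(x)-a(sx)=b(y)-b(y')+h(sx,y)-h(x,y').
\end{equation}

\medskip\noindent$\bullet$ \emph{A Hardy-type estimate.}

Since $\|a(s\,\cdot)\|_\beta=s^{(1-\beta)/2}\|a\|_\beta$ and $s\le1-\theta$, the triangle inequality gives $\|a\|_\beta\lesssim\|a-a(s\,\cdot)\|_\beta$. We square, integrate over $G$, and use $\|a(\cdot)\|\le2\|F\|_\infty$ for $x>1$, to get
\begin{equation}\label{eq:hardy}
\|a\|_\beta^2\lesssim\|F\|_\infty^2+\int_G\int_0^1\|a(x)-a(sx)\|^2x^{\beta-2}\,dx\,ds\,du .
\end{equation}
Consider the two substitutions $(z,q)=(x,y')$ and $(z,q)=(sx,y)$. Each is injective in $(x,s,u)$ with absolute Jacobian $x^d$. In each case $\nu(q)\ge\theta x^{-d-1}$, $z\le x$, and $\theta\le q_1/z\le1/\theta$. Therefore
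\[
x^{\beta-2}\,dx\,ds\,du\le\theta^{-1}z^{\beta-1}\nu(q)\,dz\,dq .
\]
Insert \eqref{eq:exchange} into \eqref{eq:hardy}. For the terms with $b$, we use $z^\beta\le1$ and $\int_{\theta q_1}^{q_1/\theta}dz/z=2\log(1/\theta)$. By (P1), they contribute $\lesssim\int\|b\|^2\nu\le\|F\|_\infty^2$. With $H'=L^2(\nu(q)dq;H)$, we arrive at
\begin{equation}\label{eq:boot}
\|a\|_\beta^2\lesssim\|F\|_\infty^2+\int_0^1\|h(z,\cdot)\|_{H'}^2\,z^{\beta-1}dz .
\end{equation}

\medskip\noindent$\bullet$ \emph{From $\beta=1/2$ to $\beta=0$.}

Applying (P1) to $D^1_zF$ gives $\|h(z,\cdot)\|_{H'}\le2\|F\|_\infty$. So \eqref{eq:boot} with $\beta=1/2$ yields
\begin{equation}\label{eq:half}
\int_0^\infty\|\EE_\nu D^1_xF\|^2x^{-3/2}dx\lesssim\|F\|_\infty^2,
\end{equation}
for every $\nu$, $H$ and $F$ as in the lemma. Define $\tilde F:\cl N\to H'$ by
\[
\tilde F(\omega)(q)=\EE_{\nu/2}\,D_qF(\omega+\cdot).
\]
By (P1), $\|\tilde F\|^2_\infty\le2\|F\|^2_\infty$. The function $\tilde F$ is measurable by Fubini's theorem and the separability of $H'$, and it is local. Superposing two independent processes with intensity $\nu/2$ shows that $\EE_{\nu/2}D^1_z\tilde F=h(z,\cdot)$. Hence \eqref{eq:half}, applied to $\nu/2$ and $\tilde F$, gives
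\[
\int_0^1\|h(z,\cdot)\|_{H'}^2z^{-1}dz\le\int_0^\infty\|h(z,\cdot)\|_{H'}^2z^{-3/2}dz\lesssim\|F\|_\infty^2 .
\]
Now \eqref{eq:boot} with $\beta=0$ proves the lemma for singletons.

\medskip\noindent$\bullet$ \emph{General $S$.}

We use induction on $|S|$, for all $\nu$ at once. Let $S=T\cup\{v\}$ with $v\notin T\neq\emptyset$, and put $\hat F(\omega)(y_T)=\EE_{\nu/2}D^T_{y_T}F(\omega+\cdot)$. By the induction hypothesis for $\nu/2$, this defines a local function with values in $L^2(m_T\,dy_T;H)$, and $\|\hat F\|_\infty\lesssim\|F\|_\infty$. The singleton case for $\hat F$, $\nu/2$ and $v$ is the required inequality.
\end{proof}

Write $d_{\rm TV}(P,Q)=\sup_Z|P(Z)-Q(Z)|$.

\begin{Pro}\label{Pro:TV}
Let $\nu$ be as in Lemma \ref{Lem:insert}. If $\lambda$ and $\lambda+\gamma$ are intensities, both at least $\nu$, then
\[
d_{\rm TV}(\PP_\lambda,\PP_{\lambda+\gamma})\le K_\nu^{1/2}\sum_{\emptyset\ne S\subset V}\Bigl(\int\frac{\gamma_S^2}{m_S}\Bigr)^{1/2}.
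\]
\end{Pro}

\begin{proof}
Let $F$ be the indicator of a local event, determined by the points in $(r,\infty)$. Then $D^S_{y_S}F=0$ unless $y_v>r$ for all $v\in S$. So each term of \eqref{eq:expand} is integrable against $|\gamma|$, and (P2) gives
\[
\EE_{\lambda+\gamma}F-\EE_\lambda F=\sum_{S\neq\emptyset}\int_0^1\!\!\int_{E_S}\EE_{\lambda+t\gamma}[D^S_{y_S}F]\,\gamma_S(y_S)\,dy_S\,dt .
\]
Apply the Cauchy--Schwarz inequality and Lemma \ref{Lem:insert}. The resulting bound extends from the generating algebra of local events to all events.
\end{proof}

The next lemma converts a total variation distance below one into absolute continuity.

\begin{Lem}[Zero--one law]\label{Lem:01}
Let $\lambda,\lambda'$ be intensities with $\lambda>0$ a.e. Then either $\PP_{\lambda'}\ll\PP_\lambda$, or the two laws are mutually singular.
\end{Lem}

\begin{proof}
Let $\xi,\xi'$ have intensities $\lambda,\lambda'$. By the Mecke equation and the positivity of $\lambda$, every $\PP_\lambda$-null event $N$ satisfies
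\begin{equation}\label{eq:instol}
\bb P(\bar\xi+\ep_{y^1}+\cdots+\ep_{y^n}\in N)=0\quad\text{for a.e. }(y^1,\ldots,y^n)\in E_V^n,\quad n\ge0.
\end{equation}
Suppose that $\PP_\lambda(Z)=0<\PP_{\lambda'}(Z)$. Let $Z^+$ consist of $Z$ and of all $\omega$ such that, for some $n\ge1$, we have $\omega+\sum_{i\le n}\ep_{y^i}\in Z$ for a set of $(y^i)$ of positive Lebesgue measure. By \eqref{eq:instol} and Fubini's theorem, $Z^+$ is measurable and $\PP_\lambda$-null. Let $Z^*$ be the set of $\omega$ that can be brought into $Z^+$ by deleting the same finite number of points from every component. It is measurable, since the points can be enumerated measurably. We show that $Z^*$ separates the two laws.

If $\bar\xi\in Z^*$, there are distinct points $Y^1,\ldots,Y^l$ of $\xi$ and sets $I_v\subset\{1,\ldots,l\}$ of a common size $k$ with $\bar\xi-\sum_v\sum_{i\in I_v}\ep^v_{Y^i_v}\in Z^+$. For fixed $l$ and $(I_v)$, the Mecke equation shows that the expected number of such tuples is
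\[
\int\bb P\Bigl(\bar\xi+\sum_v\sum_{i\notin I_v}\ep^v_{y^i_v}\in Z^+\Bigr)\prod_{i=1}^l\lambda(y^i)\,dy^i .
\]
The added coordinates can be regrouped into $l-k$ vectors in $E_V$. By \eqref{eq:instol} with $N=Z^+$, the integrand vanishes a.e. Hence $\PP_\lambda(Z^*)=0$.

Let $\zeta^j$ be the restriction of $\xi'$ to $\{|y|\le1/j\}$. Reverse martingale convergence and Kolmogorov's zero--one law give $\bb P(\bar\xi'\in Z\mid\zeta^j)\to\PP_{\lambda'}(Z)>0$ a.s. The process $\xi'-\zeta^j$ is a finite Poisson process with a Lebesgue density, independent of $\zeta^j$. So, almost surely, $\bar\zeta^j\in Z^+$ as soon as this conditional probability is positive, and then $\bar\xi'\in Z^*$. Thus $\PP_{\lambda'}(Z^*)=1$.
\end{proof}

\subsection{The dichotomy}

Our regularity condition concerns only the lower-dimensional marginals.

\begin{Ass}\label{Ass:tame}
We have $d\ge3$, and $\lambda$ is a positive exponent density such that $\lambda_S$ is tame whenever $2\le|S|<d$.
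\end{Ass}

\begin{Thm}\label{Thm:dich}
Let $\lambda$ and $\lambda'$ both satisfy Assumption \ref{Ass:tame}, and put $p=d/(2d-2)$. The laws $\PP_\lambda$ and $\PP_{\lambda'}$ are equivalent if both of the following hold, and mutually singular otherwise:
\begin{enumerate}[label=(\roman*)]
\item $\lambda_{uv}=\lambda'_{uv}$ a.e.\ for all $u\ne v$;
\item $\displaystyle\int_{\bb S_V}\bigl(\lambda(w)^p-\lambda'(w)^p\bigr)^2\,[w]^{2/(d-1)}\,dw<\infty$.
\end{enumerate}
\end{Thm}

\begin{proof}
If (i) fails for a pair $\{u,v\}$, apply Proposition \ref{Pro:sing} in dimension two to $\lambda_{uv}$ and $\lambda'_{uv}$. In that case $O$ is the whole quadrant, so Lemma \ref{Lem:radial}(ii) shows that the two laws of $(\xi_u,\xi_v)$ are already singular.

Assume (i) from now on. By Lemma \ref{Lem:radial}, we have $\cl E_S<\infty$ for all nonempty $S\subsetneq V$, condition (ii) is equivalent to $\cl E_V<\infty$, and
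\begin{equation}\label{eq:Oc}
\int_{O^c}\frac{g^2}\sigma\le4\int_{O^c}\sigma\le4\sum_{2\le|S|<d}J(\sigma_S)<\infty .
\end{equation}
If (ii) fails, then \eqref{eq:Oc} gives $\int_Og^2/(\sigma\vee m)=\infty$, and Proposition \ref{Pro:sing} yields singularity.

Suppose that (ii) holds. Put $U=O\cap\{\sigma\le m\}$ and $\gamma=g\one_U$. By \eqref{eq:Oc},
\[
L:=\int_{U^c}\frac{g^2}\sigma\le\int_{O^c}\frac{g^2}\sigma+\cl E_V<\infty .
\]
For every nonempty $S\subset V$, the marginal $\gamma_S=g_S-(g\one_{U^c})_S$ vanishes outside $\{\sigma_S\le m_S\}$. The Cauchy--Schwarz inequality gives $(g\one_{U^c})_S^2\le\sigma_S\,(g^2\one_{U^c}/\sigma)_S$. Hence
\[
\int\frac{\gamma_S^2}{m_S}\le2\cl E_S+2L<\infty .
\]
The intensities $\lambda+t\gamma$, $0\le t\le1$, are a.e.\ positive and dominate the homogeneous intensity $\nu=\lambda\wedge\lambda'$. By Proposition \ref{Pro:TV}, the map $t\mapsto\PP_{\lambda+t\gamma}$ is Lipschitz in total variation. Along a sufficiently fine subdivision of $[0,1]$, consecutive laws are therefore not singular, and so they are equivalent by Lemma \ref{Lem:01}. Thus $\PP_\lambda$ and $\PP_{\lambda+\gamma}$ are equivalent.

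Finally, $\lambda+\gamma$ equals $\lambda'$ on $U$ and $\lambda$ on $U^c$, so $\int(\sqrt{\lambda+\gamma}-\sqrt{\lambda'})^2\le L$. By (P4), $\PP_{\lambda+\gamma}$ and $\PP_{\lambda'}$ are equivalent.
\end{proof}

Taking $d=3$ gives Theorem \ref{Thm:intro}.

\begin{Eg}
Since $\lambda_S$ is integrable on $\bb S_S$, it is tame whenever $\lambda_S(w)[w]^2$ is bounded there. For a nondegenerate H\"usler--Reiss model, this function is at most a Gaussian density evaluated at log-ratios. For the logistic model with parameter $\alpha>1$ and $k=|S|$, it is a constant times
\[
\Bigl(\sum_{v\in S}w_v^{-\alpha}\Bigr)^{1/\alpha-k}\prod_{v\in S}w_v^{1-\alpha}\le\Bigl(\sum_{v\in S}w_v^{-\alpha}\Bigr)^{(1-k)/\alpha}\le1 .
\]
So these densities are tame together with all their marginals. Among positive exponent densities with this property, condition (ii) is automatic. In view of Remark \ref{Rem:recover}, one realization of $(\xi_v)_{v\in V}$ then determines the bivariate marginals, and it decides no other property of $\lambda$ with probability one.
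\end{Eg}

\section{Conditional independence}\label{Sec:CI}

\subsection{Trees}

Let $\cl T$ be a tree on $V$. A law on $\cl N$ is \emph{Markov on $\cl T$} if $(\omega_a)_{a\in A}\perp(\omega_b)_{b\in B}\mid\omega_c$ whenever the vertex $c$ separates $A$ from $B$. To compare $\PP_\lambda$ with all such laws at once, we use the following elementary fact.

\begin{Lem}\label{Lem:glue}
Let $P,Q$ be laws of a triple $(X,Y,Z)$ with values in Borel spaces, and suppose that $X\perp Y\mid Z$ under both. If a finite measure $R$ satisfies $R\ll Q$, $R_{XZ}\ll P_{XZ}$ and $R_{YZ}\ll P_{YZ}$, then $R\ll P$.
\end{Lem}

\begin{proof}
Disintegrate the three measures over $Z$. For $R_Z$-a.e.\ $z$, we have $R^z\ll Q^z_X\otimes Q^z_Y$, $R^z_X\ll P^z_X$ and $R^z_Y\ll P^z_Y$. The part of $Q^z_X$ that is singular to $P^z_X$ is carried by an $R^z_X$-null set, and similarly for $Y$. Hence $R^z$ is absolutely continuous with respect to the product of the two absolutely continuous parts, and so $R^z\ll P^z_X\otimes P^z_Y$. Since $R_Z\ll P_Z$, the claim follows.
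\end{proof}

For a positive exponent density $\lambda$, put $\kappa_{uv}=\lambda_{uv}/m_{uv}$, and define the associated tree model \cite{EH} by
\[
\lambda^{\cl T}=m\prod_{\{u,v\}\text{ edge of }\cl T}\kappa_{uv},
\]
with value zero on the null set where a factor is infinite.

\begin{Lem}\label{Lem:treemodel}
The function $\lambda^{\cl T}$ is a positive exponent density with the same edge marginals as $\lambda$, and $\PP_{\lambda^{\cl T}}$ is Markov on $\cl T$. If the edge marginals are tame, then $\lambda^{\cl T}_S$ is tame for every $S\subset V$ with $|S|\ge2$.
\end{Lem}

\begin{proof}
Each $\kappa_{uv}$ is homogeneous of degree one, and $\int\kappa_{uv}m_v\,dy_v=1$. So \eqref{eq:hom} holds, and integrating out leaves gives the marginals on all subtrees. In particular, \eqref{eq:fact} holds for $\lambda^{\cl T}$ whenever $C=\{c\}$ separates $A$ from $B$. The Markov property then follows from \eqref{eq:BR}.

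Let $N$ be the set where $\kappa_{uv}>1$ for some edge. If the edge marginals are tame, then $\int_N\lambda^{\cl T}<\infty$ by Lemma \ref{Lem:radial}(i). Root $\cl T$ at a vertex of $S$, and write $v^-$ for the parent of $v$. Outside $N$,
\[
\lambda^{\cl T}\le m_S\prod_{v\notin S}\kappa_{v^-v}\,m_v .
\]
Integrating out the vertices $v\notin S$, farthest from the root first, shows that the right side has $S$-marginal $m_S$. Thus $\lambda^{\cl T}_S\le m_S+b$, where $b=(\one_N\lambda^{\cl T})_S$ is integrable. On $\{\lambda^{\cl T}_S>2m_S\}$ we get $\lambda^{\cl T}_S\le2b$, and Lemma \ref{Lem:radial}(i) gives tameness.
\end{proof}

\begin{Thm}\label{Thm:tree}
Let $\lambda$ satisfy Assumption \ref{Ass:tame}, and let $\cl T$ be a tree on $V$. Then the three conditions below are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $\PP_\lambda$ is equivalent to a law that is Markov on $\cl T$.
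\item Some law that is Markov on $\cl T$ is not singular to $\PP_\lambda$.
\item The density $\lambda$ is tame, and whenever a vertex $c$ separates two other vertices $a$ and $b$,
\begin{equation}\label{eq:CK}
\lambda_{ab}=\int_0^\infty\frac{\lambda_{ac}\,\lambda_{bc}}{\lambda_c}\,dy_c\quad\text{a.e.}
\end{equation}
\end{enumerate}
When they hold, the law in (a) can be taken to be $\PP_{\lambda^{\cl T}}$.
\end{Thm}

\begin{proof}
The equations \eqref{eq:CK} hold for $\lambda^{\cl T}$. By induction on the distance in $\cl T$, they determine all bivariate marginals from the edge marginals. Hence they hold for $\lambda$ if and only if $\lambda$ and $\lambda^{\cl T}$ satisfy condition (i) of Theorem \ref{Thm:dich}. By Lemma \ref{Lem:treemodel}, $\lambda^{\cl T}$ is tame and satisfies Assumption \ref{Ass:tame}. Condition (ii) for this pair is therefore equivalent to the tameness of $\lambda$. It follows that $\PP_\lambda$ and $P:=\PP_{\lambda^{\cl T}}$ are equivalent if (c) holds, and singular otherwise. This gives (c)$\Rightarrow$(a), and (a)$\Rightarrow$(b) is clear.

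For (b)$\Rightarrow$(c), let $Q$ be Markov on $\cl T$ with $R:=Q\wedge\PP_\lambda\ne0$. We claim that $R_S\ll P_S$ for every subtree $S$ with at least two vertices. If $S$ is an edge, then $R_S\le(\PP_\lambda)_S=P_S$. For larger $S$, choose a leaf $l$ of $S$ with neighbor $c$. The induction step is Lemma \ref{Lem:glue} with $X=\omega_l$, $Z=\omega_c$ and $Y=(\omega_v)_{v\in S\setminus\{l,c\}}$. Thus $R\ll P$. So $\PP_\lambda$ and $P$ are not singular, and (c) holds.
\end{proof}

Theorem \ref{Thm:introCI} is the case of the path $1-3-2$.

\subsection{Examples in dimension three}

The next lemma adapts to exponent densities the principle that finitely many marginals of a bounded density can be matched by a two-valued one; see \cite{GKRS}.

\begin{Lem}\label{Lem:bang}
Let $d=3$, and let $\lambda$ be a continuous, strictly positive exponent density. For every $K>1$, there is a Borel cone $G_K\subset E_V$ such that $K\one_{G_K}\lambda$ has the same bivariate marginals as $\lambda$.
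\end{Lem}

\begin{proof}
Let $\cl K$ be the set of $\phi\in L^\infty(\bb S_V,\lambda\,dw)$, extended to be constant on rays, such that $0\le\phi\le K$ and $\phi\lambda$ has the bivariate marginals of $\lambda$. This set contains $1$ and is convex. It is weak$^*$ compact, since the marginal constraints can be tested against bounded functions of compact support in $(0,\infty)^2$. By the Krein--Milman theorem, it has an extreme point $\phi$. It suffices to show that $\phi\in\{0,K\}$ a.e.

Parametrize rays by $(\log(y_1/y_3),\log(y_2/y_3))\in\bb R^2$. If the claim fails, then $\eta\le\phi\le K-\eta$ on a bounded set $Z\subset\bb R^2$ of positive measure, for some $\eta>0$. Multiplying $y_v$ by $e^t$ acts on $\bb R^2$ as a nonzero translation. For small $t>0$, continuity of translations in $L^1$ gives a set $Z_0\subset Z$ of positive measure that stays in $Z$ when any subset of these three translations is applied. Let $\tau_v$ be the push-forward of densities under $y_v\mapsto e^ty_v$, and put
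\[
\gamma=(1-\tau_1)(1-\tau_2)(1-\tau_3)(\one_{Z_0}\lambda).
\]
Then $\gamma$ satisfies \eqref{eq:hom} and vanishes outside $Z$, and $\gamma/\lambda$ is bounded. Its bivariate marginals vanish, because the $\tau_v$ commute and $\tau_v$ preserves the marginal that omits $v$. It is not a.e.\ zero, because no nonzero function with bounded support in $\bb R^2$ is fixed by a $\tau_v$. Thus $\phi\pm s\gamma/\lambda\in\cl K$ for small $s>0$, contradicting extremality.
\end{proof}

\begin{Pro}\label{Pro:examples}
Let $d=3$, and let $\lambda$ be a continuous, strictly positive exponent density satisfying \eqref{eq:pairtame} and $\{1\}\perp\{2\}\mid\{3\}$.
\begin{enumerate}[label=(\alph*)]
\item For every $\varepsilon>0$, there is a positive exponent density $\lambda'$ such that $\PP_{\lambda'}$ is equivalent to $\PP_\lambda$, while the probability measure $\mu'=\one\{y_3>1\}\lambda'(y)dy$ satisfies $d_{\rm TV}(\mu',Q)\ge1-\varepsilon$ for every law $Q$ on $\bb R^3$ with $Y_1\perp Y_2\mid Y_3$.
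\item There is a positive exponent density $\lambda'$ with the same bivariate marginals as $\lambda$ and with $\int_{\bb S_V}(\lambda'/\lambda)^q\lambda\,dw<\infty$ for all $1\le q<3/2$, such that $\PP_{\lambda'}$ is singular to every law under which $\xi_1\perp\xi_2\mid\xi_3$.
\end{enumerate}
\end{Pro}

\begin{proof}
\noindent$\bullet$ (a) Put $\lambda'=((K-1)\one_{G_K}+K^{-1})\lambda$, a convex combination of $K\one_{G_K}\lambda$ and $\lambda$. The density $\lambda$ is tame by Lemma \ref{Lem:treemodel}, and so is $\lambda'\le K\lambda$. Theorem \ref{Thm:dich} gives the equivalence. Let $\mu=\one\{y_3>1\}\lambda(y)dy$. Then $\mu(G_K)=1/K$ and $\mu'(G_K)\ge1-1/K$, and $\mu,\mu'$ share their $(1,3)$- and $(2,3)$-marginals.

Write $Q=Q_3(dy_3)Q_1(dy_1\mid y_3)Q_2(dy_2\mid y_3)$, and let $L=K^{1/4}$. For probability measures $\alpha,\beta$, the Hahn decomposition of $\alpha-L\beta$ gives a set of $\beta$-measure at most $1/L$ outside which $\alpha\le L\beta$. Apply this to $(Q_3,\mu_3)$ and to $(\mu_3(dy_3)Q_j(dy_j\mid y_3),\mu_{j3})$, $j=1,2$. Let $N\subset\bb R^3$ be the union of the three resulting cylinders. Then $\mu'(N)\le3/L$. Since $\mu$ is conditionally independent, $Q\le L^3\mu$ outside $N$. Therefore
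\[
\mu'(G_K\setminus N)-Q(G_K\setminus N)\ge1-\frac1K-\frac3L-\frac{L^3}K\ge1-5K^{-1/4},
\]
and it remains to take $K$ large.

\medskip\noindent$\bullet$ (b) Let $K_j=8^j$, $\phi_j=K_j\one_{G_{K_j}}$ and $a_j=j2^{-j-2}$, so that $\sum_{j\ge1}a_j=1/2$. Put $\lambda'=(\frac12+\sum_ja_j\phi_j)\lambda$, redefined as zero on the null cone where the series diverges. It has the bivariate marginals of $\lambda$. Every exponent density in dimension three has integral $3$ over $\bb S_V$. So the norm of $\phi_j$ in $L^q(\lambda\,dw)$ is $3^{1/q}K_j^{1-1/q}$, and the series converges in $L^q$ for $q<3/2$.

The densities $\phi_j\lambda$ have common $(1,3)$- and $(2,3)$-marginals. For some $M$, all of them therefore give mass at least $1/4$ to $[1/M,M]^2\times[1,2]$. Hence a single compact subset of $\bb S_V$ has mass at least $1/4$ under every $\phi_j\lambda\,dw$. On it, $\lambda(w)^{1/2}[w]\ge\theta$ for some $\theta>0$. Consequently
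\[
J(\lambda')\ge a_j^{3/2}K_j^{1/2}\int\phi_j\lambda^{3/2}[w]\,dw\ge\frac{\theta}{32}\,j^{3/2}\qquad\text{for all }j.
\]
So $\lambda'$ is not tame, and Theorem \ref{Thm:tree} applies.
\end{proof}

\subsection{General blocks}

\begin{proof}[Proof of Proposition \ref{Pro:blocks}]
For $I\in\{A,B,C\}$, write $y_I=r_Iw_I$ with $r_I=|y_I|$. Fix a continuous probability density $\rho_I$ with compact support in $\bb S_I$, where $\rho_I=1$ if $|I|=1$. For a function $\mu$ on $(0,\infty)^3$, put
\[
\mu^\sharp(y)=\mu(r_A,r_B,r_C)\prod_Ir_I^{1-|I|}\rho_I(w_I).
\]
Take
\[
\mu(r)=|r|^{-4}\wedge\Bigl(\min_{w_I\in\operatorname{supp}\rho_I}\lambda(r_Aw_A,r_Bw_B,r_Cw_C)\prod_I\frac{r_I^{|I|-1}}{\max\rho_I}\Bigr).
\]
This function is continuous, strictly positive and homogeneous of degree $-4$, and $\mu^\sharp\le\lambda$.

Let $\Phi\ne0$ be smooth on $(0,\infty)^3$ and homogeneous of degree $-1$, with compact support on the open simplex. Put $\gamma=\partial_1\partial_2\partial_3\Phi$. On every line parallel to an axis, $\Phi$ and its derivatives have compact support. So $\gamma\ne0$, and the bivariate marginals of $\gamma$ vanish. After multiplying $\Phi$ by a constant, we have $|\gamma|\le\mu/2$.

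Define $\lambda'=\lambda+\gamma^\sharp$. It is a continuous, strictly positive exponent density with the same $(A\cup C)$- and $(B\cup C)$-marginals as $\lambda$. Since $\lambda'\ne\lambda$ on an open set, it violates \eqref{eq:fact}.

The intensities $\mu$ and $\mu+\gamma$ are positive, have the same bivariate marginals, and are at most $2|r|^{-4}$. After each coordinate is rescaled by a constant, they become exponent densities that are bounded on the simplex, as are their marginals. By Theorem \ref{Thm:intro}, $\PP_\mu$ and $\PP_{\mu+\gamma}$ are equivalent. Now attach to each point of the three components an independent angle, with density $\rho_A$, $\rho_B$ or $\rho_C$ respectively. Then add the block projections of an independent Poisson process with intensity $\lambda-\mu^\sharp$. This single probability kernel sends $\PP_\mu$ and $\PP_{\mu+\gamma}$ to the laws of $(\xi_A,\xi_B,\xi_C)$ under $\lambda$ and $\lambda'$, respectively. Probability kernels preserve equivalence.
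\end{proof}

\begin{Rem}
The exact criteria in Theorems \ref{Thm:dich} and \ref{Thm:tree} concern univariate projections and homogeneous measures with no mass on the coordinate faces. For larger blocks we prove only the obstruction in Proposition \ref{Pro:blocks}. In the dichotomy, tameness of the lower-dimensional marginals is used to make $\cl E_S$ finite for $S\subsetneq V$ and to discard the complement of the set \eqref{eq:O}. We leave open the form of the criterion without this assumption.
\end{Rem}

\end{document}
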